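# Reweighted Langevin Diffusions on Convex Potentials: Exponential Slowdown and the Worst-Case Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted Interacting Langevin Diffusion (RILD) adds selection to Langevin dynamics in order to enlarge the spectral gap. We ask whether this is safe for strongly convex objectives, where the gradient drift alone and selection alone each give a dimension-free gap. It is not. For every selection strength $\varepsilon>0$ and every condition number $\kappa>1$, the gap can be exponentially small in the dimension $d$. In high dimension, the worst-case loss relative to a quadratic objective is
$$\exp\Big(\Theta\big(d\,(1-1/\kappa)^2\min\{\varepsilon^2,\ \varepsilon^{1/2},\ \kappa^{3/2}/\varepsilon\}\big)\Big),$$
with absolute constants. We also construct even, strongly convex objectives whose invariant measure splits into two clusters that take exponentially long to exchange mass.

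## 1 Introduction

A common way to minimize a potential $V:\mathbb R^d\to\mathbb R$ is to sample from a measure that favors its low values. The Langevin dynamics
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$$
has generator $\mathcal L=\Delta-\nabla V\cdot\nabla$ and converges to the Gibbs measure $\nu\propto e^{-V}$. The convergence is slow when $V$ has several deep wells.

Lyu et al. (2023) proposed to accelerate it by reweighting and resampling particles according to a decreasing function of $V$. For the linear fitness $-\varepsilon V$ of their spectral experiments, the mean-field equation of their RILD algorithm is
$$\partial_tp_t=\operatorname{div}(\nabla p_t+p_t\nabla V)-\varepsilon\big(V-p_t(V)\big)p_t, \tag{1}$$
where $p(V)=\int V\,dp$. Its convergence rate is the spectral gap of $\mathcal L-\varepsilon V$. Their Theorem 4.5 says that, for a fixed multi-well potential and small noise, this gap increases for small $\varepsilon$.

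However, this leaves open whether reweighting can damage an easy problem. Suppose that $\nabla^2V\succeq\mathrm{Id}$. Without the source term, the gap is at least $1$ (Bakry & Émery, 1985). Without the drift, we obtain the gradient-free variant of Lyu et al., whose gap is at least $\sqrt{2\varepsilon}$ (Brascamp & Lieb, 1976). With both terms and quadratic $V$, it is at least $\sqrt{1+2\varepsilon}$. These facts, and the fundamental gap theorem for convex potentials (Andrews & Clutterbuck, 2011), suggest a dimension-free bound. We show that none exists, and we determine what replaces it.

The closest general estimate is that of Gross (2024), who builds on Aida (2001). It bounds the gap of a perturbed hypercontractive generator from below by exponential moments of the perturbation. Combined with Fradelizi et al. (2016), it gives $ce^{-C\varepsilon^2d}$ for small $\varepsilon$, so we do not claim that case of our lower bound as new. It does not show that any loss occurs, and it does not give our dependence on $\kappa$ or on large $\varepsilon$.

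The closest precedent for the loss is due to Jack & Sollich (2010), who showed that weighting trajectories by their energy makes the Ising chain order. Bandeira et al. (2022) found radial barriers for unimodal targets that are not log-concave. Perturbed Gaussians are known to cause polynomial slowdowns of Metropolis schemes (Wu et al., 2021). Positive results for birth–death dynamics (Lu et al., 2019; Crucinio & Pathiraja, 2026) concern the different source term $\log(\nu/p_t)$.

Our contributions are the following.

- In Section 3 we construct convex potentials, with condition number as close to $1$ as desired, in which reweighting creates a barrier.
- In Section 4.1 we determine the worst-case gap, up to absolute constants in the exponent, jointly in $d$, $\varepsilon$ and $\kappa$.
- In Section 4.2 we show that the slowdown also occurs in total variation, from a warm start.

## 2 Preliminary

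### 2.1 Overdamped Langevin dynamics

For $1<\kappa\le\infty$, let $\mathcal V_{d,\kappa}$ be the set of smooth $V$ on $\mathbb R^d$ with $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. The letters $c,C$, and the constants implied by $\asymp$, are positive and absolute.

We write $\mathrm{KL}$ for relative entropy, $W_2$ for the Wasserstein distance, and $I(\mu|\pi)=4\int|\nabla\sqrt{d\mu/d\pi}|^2d\pi$. For $\pi\propto e^{-U}$ we put $\mathcal L_\pi=\Delta-\nabla U\cdot\nabla$, and we call $\pi$ *$\alpha$-log-concave* if $\nabla^2U\succeq\alpha\,\mathrm{Id}$. We use three known results.

**Proposition 2.1.**

(i) *(Bakry & Émery, 1985; Otto & Villani, 2000.) If $\pi$ is $\alpha$-log-concave with $\alpha>0$, then $\mathcal L_\pi$ has gap at least $\alpha$, and*
$$\mathrm{KL}(\mu|\pi)\le \frac{I(\mu|\pi)}{2\alpha},\qquad W_2(\mu,\pi)\le\frac{\sqrt{I(\mu|\pi)}}{\alpha},\qquad \mathrm{KL}(\mu|\pi)\le W_2(\mu,\pi)\sqrt{I(\mu|\pi)}.$$

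(ii) *(Fradelizi et al., 2016, Theorem 4.1.) If $V$ is convex and $|s|\le\frac12$, then*
$$\log\nu\big(e^{s(V-\nu(V))}\big)\le d\,(-s-\log(1-s))\le ds^2.$$

(iii) *(Brascamp & Lieb, 1976, Theorem 6.1.) If $\nabla^2U\succeq\frac{\alpha^2}{2}\mathrm{Id}$, then the squared ground state of $-\Delta+U$ is $\alpha$-log-concave.*

### 2.2 Reweighted Langevin diffusion

The operator $H=-\mathcal L+\varepsilon V$ on $L^2(\nu)$ has discrete spectrum $E_0<E_1\le\cdots$ and a ground state $\phi>0$ with $\nu(\phi^2)=1$. Equation (1) is solved by $p_t\propto\nu\,e^{-tH}(p_0/\nu)$. We set
$$\gamma(V,\varepsilon)=E_1-E_0,\qquad p_\infty=\frac{\phi\,\nu}{\nu(\phi)},\qquad\mu_0=\phi^2\nu,\qquad\omega=\sqrt{1+2\varepsilon}.$$
Thus $p_\infty$ is the invariant measure, and $\omega$ is the gap for $V(z)=|z|^2/2$.

A general noise level $\sigma$ and a constant preconditioner $P$ reduce to this setting. If $\alpha\,\mathrm{Id}\preceq P^{1/2}\nabla^2VP^{1/2}\preceq\kappa\alpha\,\mathrm{Id}$, rescaling replaces $\varepsilon$ by $\varepsilon\sigma^2/(2\alpha)$ and measures the gap in units of $\alpha$.

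For a probability measure $\mu=f^2\nu$ with $f\geq 0$, the quadratic form of $H$ at $f$ is
$$\mathcal F(\mu)=\tfrac14I(\mu|\nu)+\varepsilon\mu(V).$$
If $\pi=\Phi^2\nu$ is a probability measure with $\Phi>0$ smooth, division by $\Phi$ carries $H$ unitarily to $-\mathcal L_\pi+R$ on $L^2(\pi)$, where
$$R=H\Phi/\Phi,\qquad\mathcal F(\mu)=\tfrac14I(\mu|\pi)+\mu(R). \tag{2}$$
We use (2) only for strongly log-concave $\pi$, and only when $\Phi=1$ or both $V$ and $\log\Phi$ have bounded Hessians. In the second case $R$ grows at most quadratically.

## 3 A Convex Potential with a Hidden Barrier

### 3.1 Continuous process analysis

Write $V=|z|^2/2+h$ and take $\Phi\propto e^{-\theta|z|^2/2}$ with $\theta=(\omega-1)/2$. Since $\theta^2+\theta=\varepsilon/2$, we get
$$R=\theta d+\varepsilon h-\theta\,z\cdot\nabla h. \tag{3}$$

This identity motivates the construction. For small $h$, the measure $\pi$ lives near the sphere $|z|=\sqrt{d/\omega}$. The radial slope of $h$ therefore enters $R$ multiplied by a factor of order $\sqrt d$, and a perturbation too weak to affect convexity can create a high barrier in $R$.

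In terms of particles, selection rewards lineages that stay at low values of $V$. Staying low is easier where the radial slope is steeper. If we flatten that slope near an equator, successful lineages avoid the equator and the two hemispheres separate.

### 3.2 Potential design

Let $\kappa<\infty$, $d\geq2$ and $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. For $i=1,2$, put
$$\rho=1-\frac1\kappa,\quad k_1=1+\frac\rho2,\quad k_2=\frac{1+\kappa}2,\quad\omega_i=\sqrt{k_i^2+2\varepsilon k_i},\quad\theta_i=\frac{\omega_i-k_i}2.$$
With a small absolute constant $b$ and a large absolute constant $M$, define
$$r=\sqrt{\frac{d-1}{\omega_2}},\qquad\ell=\frac{b\rho\,\theta_2\,r}{2M^2\omega^2},\qquad L=\frac{\ell\sqrt{k_2}}M.$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Fix a smooth nonincreasing $\zeta$ with $\zeta(t)=-t$ on $[-1,1]$ and $\zeta'=0$ outside $[-2,2]$. Our potential is
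$$V(x,y)=\frac{k_1}2x^2+\frac{k_2}2|y|^2+h(x,y),\qquad h=b\rho L^2\,\chi\Big(\frac xL\Big)\,\zeta\Big(\frac{|y|-r}\ell\Big). \tag{4}$$
It is even in $x$ and radial in $y$.

## 4 Theoretical properties

All proofs are in Appendix A.

### 4.1 The worst-case spectral gap

With $\rho=1-1/\kappa$, define
$$\Lambda=\rho^2\min\{\varepsilon^2,\ \varepsilon^{1/2},\ \kappa^{3/2}/\varepsilon\},\qquad D=\rho^{-2}\max\{\varepsilon^{-2},\ 1,\ \varepsilon/\kappa\}.$$

The first result shows that reweighting can close the gap.

**Theorem 4.1.** *Let $\varepsilon>0$, $1<\kappa\le\infty$ and $d\ge CD$. There is an even $V\in\mathcal V_{d,\kappa}$ with*
$$\gamma(V,\varepsilon)\le\omega\,e^{-cd\Lambda}.$$

The second shows that no convex potential does substantially worse.

**Theorem 4.2.** *For all $d\ge1$, $\varepsilon>0$, $1<\kappa\le\infty$ and $V\in\mathcal V_{d,\kappa}$,*
$$\gamma(V,\varepsilon)\ge c\,\omega\,e^{-Cd\Lambda}.$$

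If $\varepsilon\le1$ or $\kappa\le2$, then $D\Lambda\le\sqrt2$. The quadratic potential then covers the dimensions $d<CD$, and we obtain a statement valid in every dimension.

**Corollary 4.3.** *If $\varepsilon\le1$ or $\kappa\le2$, then for all $d\geq1$,*
$$c\,e^{-Cd\Lambda}\le\inf_{V\in\mathcal V_{d,\kappa}}\frac{\gamma(V,\varepsilon)}\omega\le C\,e^{-cd\Lambda}.$$

### 4.2 Splitting of the invariant measure

The gap measures a bottleneck of $\phi^2\nu$, whereas the population has law proportional to $\phi\nu$. These measures can be nearly singular in high dimension, so a small gap need not be visible in the population. The next result shows that it can be.

**Theorem 4.4.** *Let $C(1+\varepsilon)\le\kappa<\infty$ and $d\ge C\max\{1,\varepsilon^{-2}\}$. For the potential (4), which is minimized at the origin,*
$$p_\infty\big(|x|\le c\min\{\varepsilon,1\}\sqrt d\big)\le e^{-cd\Lambda}.$$
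*Moreover $p_\infty(x<0)=\frac12$, while the solution of (1) started from $p_0=2p_\infty\mathbf 1_{\{x>0\}}$ satisfies*
$$p_t(x<0)\le e^{-cd\Lambda}\qquad\text{for all }t\le e^{cd\Lambda}.$$

On the same potential, Langevin dynamics without reweighting has gap at least $1$.

## 5 Examples

**Well-conditioned objectives.** For $\kappa=2$ we have $\Lambda\asymp\min\{\varepsilon^2,1/\varepsilon\}$. By Corollary 4.3, the worst-case loss $\omega/\gamma$ diverges exactly when $d^{-1/2}\ll\varepsilon\ll d$. Very weak and very strong selection are both safe. The exponent is largest when selection and drift have comparable strength.

**Gain against risk.** Let $\varepsilon\le1/8$. Testing $H\phi=E_0\phi$ against $1$ gives $p_\infty(V)=E_0/\varepsilon$. Inequality (10) below then yields
$$0\le\nu(V)-p_\infty(V)\le4\varepsilon d.$$
Lowering the mean objective by $k\sqrt d$ therefore requires $\varepsilon\ge k/(4\sqrt d)$. At that strength, some potential with $\kappa=2$ has gap at most $Ce^{-ck^2}$.

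## 6 Conclusion

Combining gradient drift with selection can make convergence to equilibrium exponentially slower than either mechanism alone, even for nearly quadratic objectives. The exponent of the worst loss has order $d\Lambda$.

The results concern the mean-field equation with linear fitness and a constant preconditioner. The constants are not optimized, and we make no claim about the dimension at which the effect becomes numerically visible. When $\varepsilon$ and $\kappa$ are both large and $d<CD$, we have not shown that Theorem 4.2 is sharp. Nonlinear fitness functions and adaptive covariance remain to be studied.

## A Proofs

### Proof of Theorem 4.1

If $\kappa=\infty$, replace it by $2\max\{1,\varepsilon\}$, which changes $\Lambda$ and $D$ by factors of at most $4$. We may thus use (4). We fix $b$ first and $M$ afterwards. Within this proof and that of Theorem 4.4, the constants in intermediate estimates do not depend on $M$.

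*Step 1: scales.* Let $\xi=\omega_2/k_2=\sqrt{1+2\varepsilon/k_2}\in[1,\omega]$ and $N=\omega L^2$. Since $\theta_i=\varepsilon/(1+\sqrt{1+2\varepsilon/k_i})$, we have
$$\frac{\omega-1}2\le\theta_i\le\frac\varepsilon2,\qquad\omega_1\le2\omega,\qquad\ell\le\frac r8,\qquad L^2=\frac{b^2\rho^2\theta_2^2(d-1)}{4M^6\omega^4\xi}.$$
As $\theta_2\asymp\varepsilon/\xi$, the three cases $\varepsilon\le1$, $1\le\varepsilon\le\kappa$ and $\varepsilon\ge\kappa$ give
$$M^6N\asymp\frac{d\rho^2\varepsilon^2}{\omega^3\xi^3}\asymp d\Lambda,\qquad M^6\xi L^2\asymp\frac{d\rho^2\varepsilon^2}{\omega^4\xi^2}\asymp\frac dD. \tag{5}$$
Once $M$ is fixed, the hypothesis on $d$ ensures $\xi L^2\ge1$, and hence $N\ge1$.

*Step 2: convexity.* The function $h$ is smooth, and $|y|\ge\ell$ wherever $\nabla_yh\ne0$. Since $L/\ell\le\sqrt{k_2}$,
$$|\partial_x^2h|\le Cb\rho,\qquad|\partial_x\nabla_yh|\le Cb\rho\sqrt{k_2},\qquad\|\nabla_y^2h\|\le Cb\rho k_2,$$
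where $C$ depends only on $\chi$ and $\zeta$. Choose $b$ so small that
$$\pm\nabla^2h\preceq\tfrac\rho2\operatorname{diag}(1,k_2\mathrm{Id}),\qquad|\nabla_yh|\le L^2/\ell,\qquad|\varepsilon h-\theta_1x\,\partial_xh|\le\omega^2L^2. \tag{6}$$
We have $1+\rho\le\kappa$ and $\rho k_2/2\le k_2-1=\kappa-k_2$. Therefore $V\in\mathcal V_{d,\kappa}$.

*Step 3: the barrier.* Apply (2) with $\Phi\propto\exp(-\theta_1x^2/2-\theta_2|y|^2/2)$, and put $E_*=\theta_1+(d-1)\theta_2$. Then
$$\pi\propto e^{-\omega_1x^2/2-\omega_2|y|^2/2-h},\qquad R-E_*=\varepsilon h-\theta_1x\,\partial_xh-\theta_2\,y\cdot\nabla_yh.$$
The term $-\theta_2y\cdot\nabla_yh$ is nonnegative everywhere. Let $S=\{y:||y|-r|\le\ell\}$. For $|x|\le2L$ and $y\in S$, this term is at least $\theta_2rb\rho L^2/(2\ell)=M^2\omega^2L^2$. Hence
$$R-E_*\ge\omega^2L^2\big(M^2\mathbf 1_{\{|x|\le2L,\ y\in S\}}-1\big). \tag{7}$$

For $|x|\ge3L$ we have $h=0$ and $R=E_*$. Let $g_2=\mathcal N(0,\mathrm{Id}/\omega_2)$ on $\mathbb R^{d-1}$, and fix a smooth $\varphi$ supported in $[3,4]$ with $\int\varphi^2=1$. The trial measure $L^{-1}\varphi(x/L)^2dx\otimes g_2$ gives
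$$E_0-E_*\le C(L^{-2}+\omega_1^2L^2)\le C\omega^2L^2. \tag{8}$$

*Step 4: avoiding the barrier is also costly.* Fix $|x|\le2L$, and let $\pi_x$ be the conditional law of $y$ under $\pi$. We claim that every probability measure $m$ on $\mathbb R^{d-1}$ satisfies
$$\tfrac14I(m|\pi_x)+m\big(R(x,\cdot)\big)-E_*\ge(M^2/64-1)\,\omega^2L^2.$$
If $m(S)\ge\frac12$, this follows from (7).

Otherwise $m((|y|-r)^2)\ge\ell^2/2$. On the other hand, $\omega_2\ell^2=M^2\xi L^2\ge M^2$, so
$$g_2\big((|y|-r)^2\big)\le r^{-2}\operatorname{Var}_{g_2}(|y|^2)=2/\omega_2\le2\ell^2/M^2.$$
For $M\ge7$ it follows that $W_2(m,g_2)\ge\ell/2$. Proposition 2.1(i) gives $\sqrt{I(m|g_2)}\ge\omega_2\ell/2$. By (6), $|\nabla_yh|\le k_2\ell/M^2\le\omega_2\ell/4$. The triangle inequality in $L^2(m)$ now yields
$$I(m|\pi_x)\ge\frac{\omega_2^2\ell^2}{16}=\frac{(k_2+2\varepsilon)M^2L^2}{16}\ge\frac{M^2\omega^2L^2}{16}.$$
Together with (7), this proves the claim.

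Integrate the claim over $x$, discard the $x$-derivative in the Fisher information, and use (8). For large $M$, every $\mu$ supported in $\{|x|\le2L\}$ then satisfies
$$\mathcal F(\mu)-E_0\ge\lambda^2,\qquad\lambda:=M\omega L/10.$$

*Step 5: exponential decay.* We use the weight method of Agmon (1982). For bounded Lipschitz $w$, the form of $H-E_0$ at $w\phi$ equals $\mu_0(|\nabla w|^2)$. Take $w=(e^{\lambda(2L-|x|)/2}-1)_+$. By Step 4, with norms in $L^2(\mu_0)$,
$$\lambda\|w\|\le\|\nabla w\|\le\tfrac\lambda2(\|w\|+1),$$
so $\|w\|\le1$. On $\{|x|\le L\}$ we have $w\ge\frac12e^{\lambda L/2}$, and $\lambda L=MN/10$. Thus
$$\mu_0(|x|\le L)\le4e^{-MN/10}. \tag{9}$$

Let $q(x)=\max\{-1,\min\{x/L,1\}\}$. By symmetry $q\phi$ is orthogonal to $\phi$. Since $L^{-2}\le\omega$, for large $M$ we obtain
$$\gamma\le\frac{L^{-2}\mu_0(|x|\le L)}{1-\mu_0(|x|\le L)}\le\omega e^{-MN/20}.$$
By (5), this proves the theorem. ∎

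### Two lemmas for the lower bound

Let $\pi\propto e^{-U}$ be as in (2), and regard $H$ as an operator on $L^2(\pi)$. Let $f_\pm\ge0$ be the positive and negative parts of a real eigenfunction for $E_1$, each normalized in $L^2(\pi)$. Put $\mu_\pm=f_\pm^2\pi$. Testing the eigenvalue equation against $f_\pm$ gives $\mathcal F(\mu_\pm)=E_1$.

Let $\mathbb P$ be the law of the stationary diffusion with generator $\mathcal L_\pi$. For $T>0$ and a function $G$, define
$$Z_T(G)=\mathbb E_{\mathbb P}\Big[f_+(X_0)f_-(X_{2T})\exp\Big(-\int_0^{2T}G(X_t)\,dt\Big)\Big].$$

**Lemma A.1.** (a) *We have $2T\gamma\ge Z_T(R-E_0)$.*

(b) *Suppose that $dX_t^\pm=(a_t^\pm-\nabla U(X_t^\pm))\,dt+\sqrt2\,dB_t$ with adapted controls $a^\pm$, that $X_0^\pm\sim\mu_\pm$, and that $X_T^+$ and $X_T^-$ have the same law. Then for $G\ge0$,*
$$-\log Z_T(G)\le\sum_\pm\Big[\tfrac12\mathrm{KL}(\mu_\pm|\pi)+\mathbb E\int_0^T\big(\tfrac14|a_t^\pm|^2+G(X_t^\pm)\big)dt\Big].$$

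*Proof.* (a) Jensen's inequality for the spectral measure gives $\langle f_\pm,e^{-2TH}f_\pm\rangle\ge e^{-2TE_1}$. Evaluating $e^{-2TH}$ on the unit vector $(f_++f_-)/\sqrt2$, we get
$$e^{-2TE_0}\ge e^{-2TE_1}+\langle f_+,e^{-2TH}f_-\rangle.$$
By the Feynman–Kac formula, the last term is $Z_T(R)$. Now use $1-e^{-2T\gamma}\le2T\gamma$.

(b) Let $\mathbb Q_\pm$ be the law of $X^\pm$ on $[0,T]$, and $\mu_*$ the common terminal law. Girsanov's theorem gives
$$\mathrm{KL}(\mathbb Q_\pm|\mathbb P_{[0,T]})\le\mathrm{KL}(\mu_\pm|\pi)+\tfrac14\mathbb E\int_0^T|a_t^\pm|^2dt.$$
Join $\mathbb Q_+$ to the time reversal of $\mathbb Q_-$, making the halves conditionally independent given their common endpoint. This defines a law $\mathbb Q$ on $[0,2T]$. Since $\mathbb P$ is Markov and reversible, the chain rule gives
$$\mathrm{KL}(\mathbb Q|\mathbb P_{[0,2T]})=\sum_\pm\mathrm{KL}(\mathbb Q_\pm|\mathbb P_{[0,T]})-\mathrm{KL}(\mu_*|\pi).$$
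Apply $\log\mathbb E_{\mathbb P}e^F\ge\mathbb E_{\mathbb Q}F-\mathrm{KL}(\mathbb Q|\mathbb P)$ to $Z_T(G)$, and note that $\mu_\pm(\log f_\pm)=\frac12\mathrm{KL}(\mu_\pm|\pi)$. ∎

We build controls from the *forced coupling* of Arnaudon et al. (2006). Let $Y$ be an uncontrolled diffusion with the same Brownian motion as $X$. Until they meet, push $X$ directly towards $Y$ with $|a_t|=|X_0-Y_0|/T$, and afterwards set $a_t=0$. Convexity of $U$ gives $|X_t-Y_t|\le(1-t/T)|X_0-Y_0|$, so $X_T=Y_T$.

The next lemma is a quadratic-form counterpart of the estimates of Aida and Gross.

**Lemma A.2.** *Suppose that $\pi$ is $\alpha$-log-concave, and that*
$$|\mu(R)-\pi(R)|\le\tfrac18I(\mu|\pi)+\eta\qquad\text{whenever }I(\mu|\pi)<\infty.$$
*Then $\gamma\ge\frac\alpha2e^{-16-20\eta/\alpha}$ and $I(\mu_0|\pi)\le8\eta$.*

*Proof.* Subtract a constant so that $\pi(R)=0$. Then $\mathcal F(\mu)\ge\frac18I(\mu|\pi)-\eta$ and $\mathcal F(\pi)=0$. Hence $-\eta\le E_0\le0$ and $I(\mu_0|\pi)\le8\eta$.

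We may assume $\gamma\le\alpha$, so that $I(\mu_\pm|\pi)\le8(\alpha+\eta)$. Let $T=1/\alpha$. Use the forced coupling with a stationary $Y$, starting from a $W_2$-optimal coupling of $\mu_\pm$ and $\pi$. Lemma A.1(b) and Proposition 2.1(i) give
$$-\log Z_T(0)\le\sum_\pm\Big[\tfrac12\mathrm{KL}(\mu_\pm|\pi)+\tfrac\alpha4W_2^2(\mu_\pm,\pi)\Big]\le8+8\eta/\alpha.$$

For each $j$, the hypothesis gives $-\mathcal L_\pi-\min\{R,j\}\ge-\eta$ as forms. The Feynman–Kac formula and monotone convergence then give $Z_T(-R)\le e^{2\eta/\alpha}$. By Cauchy–Schwarz,
$$Z_T(R)\ge Z_T(0)^2/Z_T(-R)\ge e^{-16-18\eta/\alpha}.$$
Lemma A.1(a) and $E_0\ge-\eta$ complete the proof. ∎

### Proof of Theorem 4.2

Translate and add a constant so that $V(0)=\min V=0$. Then $V\ge|z|^2/2$. The identity $\nu(z\cdot\nabla V)=d$ gives $\nu(V)\le d$ and $\nu(|z|^2)\le d$. In particular, $0\le E_0\le\varepsilon d$.

Write $\delta=\kappa-1$ and $V=|z|^2/2+h$, so that $0\preceq\nabla^2h\preceq\delta\,\mathrm{Id}$. We prove four estimates and then combine them.

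*Step 1: if $\varepsilon\le1/8$, then $\gamma\ge c\,\omega e^{-C\varepsilon^2d}$.*

Take $\pi=\nu$ and $R=\varepsilon V$. The entropy inequality and Proposition 2.1(ii), with $s=\pm4\varepsilon$, give
$$4\varepsilon|\mu(V)-\nu(V)|\le\mathrm{KL}(\mu|\nu)+16\varepsilon^2d.$$
Hence
$$\varepsilon|\mu(V)-\nu(V)|\le\tfrac18I(\mu|\nu)+4\varepsilon^2d, \tag{10}$$
and Lemma A.2 applies with $\alpha=1$. It also gives $I(\mu_0|\nu)\le32\varepsilon^2d$. Since $I(\mu_0|\nu)\le4E_0\le4\varepsilon d$ always holds, we record that
$$I(\mu_0|\nu)\le32d\min\{\varepsilon^2,\varepsilon\}\qquad\text{for all }\varepsilon>0. \tag{11}$$

*Step 2: if $\varepsilon\ge1/8$, then $\gamma\ge c\,\omega e^{-Cd\sqrt\varepsilon}$.*

Again take $\pi=\nu$. We may assume $\gamma\le\varepsilon d$, so that $E_1\le2\varepsilon d$. For $\mu=\mu_\pm$ this gives
$$I(\mu|\nu)\le8\varepsilon d,\qquad\mu(V)\le2d,\qquad\mu(|z|^2)\le4d.$$
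Thus $W_2(\mu,\nu)\le3\sqrt d$, and $\mathrm{KL}(\mu|\nu)\le9d\sqrt\varepsilon$ by Proposition 2.1(i). Let $\tau=\varepsilon^{-1/2}$ and $X_0\sim\mu$. We control $X$ in two stages.

On $[0,\tau]$, use $a_t=-X_0/\tau$, and set $\bar z_t=(1-t/\tau)X_0$. The drift of $\frac12|X_t-\bar z_t|^2$ is
$$d-\nabla V(X_t)\cdot(X_t-\bar z_t)\le d-V(X_t)+(1-t/\tau)V(X_0),$$
by convexity. Localization and Fatou's lemma give
$$\tfrac12\mathbb E|X_\tau|^2+\mathbb E\int_0^\tau V(X_t)\,dt\le2d\tau.$$
The control cost $\frac14\mathbb E\int|a_t|^2dt$ of this stage is at most $d/\tau$.

On $[\tau,2\tau]$, use the forced coupling with the Langevin diffusion started from $Y_\tau=0$. Then
$$|a_t|\le|X_\tau|/\tau,\qquad|X_t|\le|Y_t|+|X_\tau|,\qquad\mathbb E|Y_t|^2\le2d\tau.$$
The control cost is at most $d$. The drift of $\frac12|X_t|^2$ is at most $d-V(X_t)+|a_t||X_t|$, so
$$\mathbb E\int_\tau^{2\tau}V(X_t)\,dt\le2d\tau+d\tau+(4+\sqrt8)\,d\tau\le10d\tau.$$

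The law of $X_{2\tau}=Y_{2\tau}$ is the same for both signs. Lemma A.1 with $T=2\tau$ and $G=\varepsilon V$, together with $E_0\ge0$, gives $4\tau\gamma\ge e^{-Cd\sqrt\varepsilon}$.

*Step 3: if $\varepsilon\delta\le1/8$, then $\gamma\ge c\,\omega e^{-C\varepsilon^2\delta^2d}$.*

Use the transformation (3). The measure $\pi$ is $\omega$-log-concave with mode $0$, so $\pi(|z|^2)\le d$. Since $0\le\theta\le\varepsilon$,
$$|\nabla R|=|(\varepsilon-\theta)\nabla h-\theta\,\nabla^2h\,z|\le\varepsilon\delta|z|.$$
Write $I=I(\mu|\pi)$. Integrating along an optimal coupling and using $W_2^2\le I$, we get
$$|\mu(R)-\pi(R)|\le\varepsilon\delta\big(\sqrt d\,W_2+\tfrac12W_2^2\big)\le\tfrac18I+4\varepsilon^2\delta^2d.$$
Apply Lemma A.2 with $\alpha=\omega$.

*Step 4: if $\varepsilon\ge256\kappa$, then $\gamma\ge c\,\omega e^{-Cd\rho^2\kappa^{3/2}/\varepsilon}$.*

We compare with a linear drift, using the stochastic control view of ground states (Holland, 1977). Let $g$ be the standard Gaussian measure, and let $H'=-\Delta+z\cdot\nabla+\varepsilon V$ on $L^2(g)$. Its form is $\mathcal F'(\mu)=\frac14I(\mu|g)+\varepsilon\mu(V)$. Let $E'$ be its lowest eigenvalue, $e^w$ its normalized ground state, and $\pi=e^{2w}g$.

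The operator $H'$ is conjugate to $-\Delta+|z|^2/4-d/2+\varepsilon V$. So $\pi$ is $\omega$-log-concave by Proposition 2.1(iii). Comparison with $\kappa|z|^2/2$ gives
$$E'\le\tfrac d2\big(\sqrt{1+2\varepsilon\kappa}-1\big)\le d\sqrt{\varepsilon\kappa/2}.$$

The Hessian of $w$ is also bounded below. Indeed, for an Ornstein–Uhlenbeck process $O$ started at $0$,
$$e^{-tH'}1(z)=\mathbb E\exp\Big(-\varepsilon\int_0^tV(e^{-s}z+O_s)\,ds\Big).$$
Multiplied by $e^{\varepsilon\kappa|z|^2/4}$, this is a mixture of log-convex functions, and hence is log-convex. Normalizing and letting $t\to\infty$ shows that $w+\varepsilon\kappa|z|^2/4$ is convex. We may therefore use (2) with this $\pi$.

It suffices to check the hypothesis of Lemma A.2 for $\mu=f^2\pi$ with $f$ smooth, positive, and constant outside a compact set. Such functions are dense among the nonnegative functions in $H^1(\pi)$. The form $\pi(Rf^2)$ is continuous on that space, because $R$ grows at most quadratically and $\pi$ is strongly log-concave.

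Put $u=\nabla\log(\pi/g)=2\nabla w$ and $v=\nabla\log(\mu/g)$. Both fields are Lipschitz. Consider the pair
$$dX=(u(X)-X)\,dt+\sqrt2\,dB,\qquad dY=(v(Y)-Y)\,dt+\sqrt2\,dB,$$
driven by one Brownian motion. By the Krylov–Bogolyubov argument, it has a stationary law with marginals $\pi$ and $\mu$. We work under this law, which has all moments, and write $\|\cdot\|$ for its $L^2$ norm. Set
$$A=v(Y)-u(X),\qquad J=\nabla h(Y)-\nabla h(X),\qquad I=I(\mu|\pi).$$

Differentiating $\Delta w+|\nabla w|^2-z\cdot\nabla w=\varepsilon V-E'$ gives $\mathcal L_\pi u=u+2\varepsilon\nabla V$. Also $\frac{d}{dt}(Y-X)=A-(Y-X)$. Stationarity of $u(X)\cdot(Y-X)$ therefore implies
$$\mathbb E\big[u(X)\cdot A+2\varepsilon\nabla V(X)\cdot(Y-X)\big]=0.$$
This cancels the first-order terms in $\mathcal F'(\mu)-\mathcal F'(\pi)$, and we obtain
$$\tfrac14I=\mathcal F'(\mu)-\mathcal F'(\pi)=\mathbb E\Big[\tfrac14|A|^2+\varepsilon\big(V(Y)-V(X)-\nabla V(X)\cdot(Y-X)\big)\Big]. \tag{12}$$

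Since $h$ is convex with $\delta$-Lipschitz gradient,
$$V(Y)-V(X)-\nabla V(X)\cdot(Y-X)\ge\frac{|J|^2}{2\delta^2}+\frac{|J|^2}{2\delta}=\frac{|J|^2}{2\rho^2\kappa}.$$
The same inequality, based at $0$, gives $|\nabla h|^2\le2\rho^2\kappa V$. Put $s=\rho\sqrt{\kappa/\varepsilon}\le1/16$. From (12) and $\mathcal F'(\pi)=E'$ we get
$$\|A\|\le\sqrt I,\qquad\|J\|\le s\sqrt I,\qquad\|u(X)\|\le2\sqrt{E'},\qquad\|\nabla h(X)\|\le s\sqrt{2E'}.$$

Finally, $\nabla\log(\mu/\nu)=v+\nabla h$, so (2) gives
$$\mu(R)=E'+\mathcal F(\mu)-\mathcal F'(\mu)=E'+\mu\big(\tfrac12v\cdot\nabla h+\tfrac14|\nabla h|^2\big).$$
Subtract the same identity for $\pi$. With $u$ and $\nabla h$ evaluated at $X$,
$$\begin{aligned}|\mu(R)-\pi(R)|&=\Big|\mathbb E\Big[\tfrac12\big(u\cdot J+A\cdot\nabla h+A\cdot J+\nabla h\cdot J\big)+\tfrac14|J|^2\Big]\Big|\\&\le2s\sqrt{E'I}+sI\le\tfrac18I+16s^2E'.\end{aligned}$$
Since $16s^2E'/\omega\le8d\rho^2\kappa^{3/2}/\varepsilon$, Lemma A.2 gives the estimate.

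*Step 5: all parameters are covered.*

- If $\varepsilon\ge256\kappa$, use Step 4.
- If $\varepsilon<256\kappa$ and $\delta\le2^{-12}$, then $\varepsilon\delta\le1/8$ and $\Lambda\asymp\varepsilon^2\delta^2$. Use Step 3.
- Otherwise $\Lambda\asymp\min\{\varepsilon^2,\sqrt\varepsilon\}$. Use Steps 1 and 2. This case includes $\kappa=\infty$. ∎

### Proof of Theorem 4.4

We return to the notation of the proof of Theorem 4.1. The hypotheses give $\rho\ge\frac12$, $\xi\le2$ and $\xi L^2\ge1$. Hence $L^2\ge\frac12$ and $\omega\le2N$. To transfer (9) from $\mu_0$ to $p_\infty$, we bound $\nu(\phi)$ from below.

Let $\tilde\pi\propto e^{-\theta_1x^2}\nu$. Symmetry and the Poincaré inequality give $\nu(x^2)\le1$. By Jensen's inequality,
$$\log(d\tilde\pi/d\nu)\le\theta_1\le\omega\le2N.$$
By (6), the Hessian of $-\log\tilde\pi$ is at least $\operatorname{diag}(\omega,\frac12k_2\mathrm{Id})$. Moreover $\partial_x\log\tilde\pi=\partial_x\log\pi$ and $\nabla_y\log\tilde\pi=\nabla_y\log\nu$. The logarithmic Sobolev inequality for $\tilde\pi$, after rescaling $x$ and $y$, gives
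$$\mathrm{KL}(\mu_0|\nu)\le2N+\frac{I(\mu_0|\pi)}{2\omega}+\frac{I(\mu_0|\nu)}{k_2}.$$

By (2), (7) and (8), $I(\mu_0|\pi)\le C\omega^2L^2=C\omega N$. By (11) and (5),
$$I(\mu_0|\nu)\le C\omega d\Lambda\le CM^6\omega N.$$
This is at most $k_2N$ once $\kappa/(1+\varepsilon)$ exceeds a large multiple of $M^6$. Thus $\mathrm{KL}(\mu_0|\nu)\le2C_0N$, where $C_0$ does not depend on $M$. Jensen's inequality gives
$$\nu(\phi)=\mu_0(1/\phi)\ge e^{-\mathrm{KL}(\mu_0|\nu)/2}\ge e^{-C_0N}.$$

We may assume $M\ge80(C_0+2)$. By Cauchy–Schwarz and (9),
$$p_\infty(|x|\le L)\le e^{C_0N}\mu_0(|x|\le L)^{1/2}\le e^{-MN/40}.$$
With $M$ now fixed, (5) gives $MN\asymp d\Lambda$ and $L\asymp\min\{\varepsilon,1\}\sqrt d$. This proves the first assertion.

For the second, let $\psi=\phi\operatorname{sgn}x$ and $\bar H=H-E_0$. The function $e^{-t\bar H}\psi$ is odd in $x$, so it has $\nu$-mean zero. Hence
$$p_t=\frac{(\phi+e^{-t\bar H}\psi)\,\nu}{\nu(\phi)}.$$
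With $q$ as in Step 5 of the proof of Theorem 4.1, $\|\psi-q\phi\|^2_{L^2(\nu)}\le\mu_0(|x|\le L)$. The spectral theorem and $(1-e^{-s})^2\le s$ give
$$\|(1-e^{-t\bar H})(q\phi)\|^2_{L^2(\nu)}\le t\,\mu_0(|q'|^2)\le2t\,\mu_0(|x|\le L).$$
Since $1-e^{-t\bar H}$ is a contraction, for $t\le e^{MN/40}$ we conclude that
$$\|p_t-p_0\|_{L^1}\le\frac{\|(1-e^{-t\bar H})\psi\|_{L^2(\nu)}}{\nu(\phi)}\le2\big(1+\sqrt{2t}\big)e^{C_0N-MN/20}\le e^{-MN/40}.$$
As $p_0(x<0)=0$ and $p_\infty$ is even in $x$, the theorem follows. ∎
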